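# Double-estimation-friendly inference for groups of variables beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Bühlmann showed that the conditional independence of scalars $X$ and $Y$ given $p$ covariates $Z$ can be tested from $n$ observations when just one of the regressions of $X$ and $Y$ on $Z$ is linear and $s$-sparse, with $s\log p=o(\sqrt n)$. We extend this to a group $X$ of any size $q=o(n)$, and find that the sparsity requirement weakens as the group grows. Our $p$-value is asymptotically uniform when either regression is correctly specified and
$$s\log p=o\{\min(n^{1/2}q^{1/4},\,n^{2/3})\}.$$
Nothing is assumed about the other regression, and no compatibility condition is needed. When both regressions are correct, the test has oracle local power against isotropic Gaussian alternatives. For $s\le p^{1/2-\epsilon}$, no test can have these properties under a weaker sparsity condition. We also determine the minimax separation rate throughout the range $s\log p=o(n)$.

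**Keywords:** conditional independence, double robustness, group inference, minimax testing.

## 1 Introduction

This paper concerns tests of $X\perp\!\!\!\perp Y\mid Z$ that remain valid when only one of two models is correct: the $Y$-model, for the regression of $Y$ on $Z$, or the $X$-model, for that of $X$ on $Z$. Shah and Bühlmann (2023) call such tests *double-estimation-friendly* (DEF).

Their main high-dimensional result, Theorem 5, treats a scalar $X$. It states that $\sqrt n$ times the correlation of the two square-root Lasso residual vectors is asymptotically standard normal under the null, provided one model is linear with $s$ nonzero coefficients and
$$\ell:=s\log p=o(\sqrt n).\tag{1}$$
The theorem also assumes Lasso error bounds, of the kind supplied by a compatibility condition, and a Lyapunov condition on the residuals of the other regression. For a single variable and large $p$, condition (1) is essentially necessary for power at the parametric rate (Ren et al., 2015; Cai and Guo, 2017).

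**Weak confounders and the $F$-test.** Now let the data be $(\mathbf Y,\mathbf X,\mathbf Z)\in\mathbb R^n\times\mathbb R^{n\times q}\times\mathbb R^{n\times p}$. Summing $q$ squared statistics also sums their squared biases, so one might expect to need a condition stronger than (1). The following heuristic suggests the opposite.

Let $g$ be a unit vector in the span of $s$ columns of $\mathbf Z$. A search over all such directions will miss a component of $\mathbf Y$ along $g$ whose squared length is below about $\ell$. For $\mathbf X$, the corresponding level is
$$\lambda:=\ell+\sqrt{q\ell},$$
which is roughly how far the largest of $e^\ell$ variables with law $\chi^2_q$ exceeds $q$. Together, two such hidden components shift the chi-squared statistic in the numerator of the $F$-test by $\ell\lambda/n$. Its null fluctuations are of order $\sqrt q$, and the ratio is
$$\kappa:=\frac{\ell\lambda}{n\sqrt q}=\frac{\ell^2}{n\sqrt q}+\frac{\ell^{3/2}}{n}.$$
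This tends to zero exactly when
$$s\log p=o\{\min(n^{1/2}q^{1/4},\,n^{2/3})\}.\tag{2}$$

We prove that (2) is the right condition. It equals (1) when $q=1$ and is strictly weaker whenever $q\to\infty$. Under (2) we construct a DEF test with asymptotically exact level (Theorem 2) and oracle local power (Theorem 3). When (2) fails and $p$ is large, no test has both properties, even if both models are known to be correct. More precisely, the minimax detection rate for the squared partial multiple correlation is
$$r_*^2:=\frac{\sqrt q\,(1+\kappa)}{n}=\frac{\sqrt q}{n}+\frac{\sqrt q\,\ell^{3/2}}{n^2}+\frac{\ell^2}{n^2}\tag{3}$$
(Theorem 4). The first term is classical and the last is known from the scalar problem. The middle term, which dominates when $n^{2/3}\ll\ell\ll q$, appears to be new.

### 1.1 Relation to group inference

Chi-squared versions of the debiased Lasso were developed by van de Geer and Stucky (2016) and Mitra and Zhang (2016). Other approaches to groups include Zhang and Cheng (2017), Shah and Bühlmann (2018), Guo et al. (2021) and Chen, Li and Chen (2023); see also Lim et al. (2026) on quadratic-form statistics. To our knowledge, for $q\le n$ the existing guarantees of exact level with oracle power do not reach beyond sparsity of order $\sqrt n$, unless weak confounding is excluded by further assumptions. Xia et al. (2026) study double robustness of the classical $F$-test, where the nuisance covariates can all be projected out.

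### 1.2 Other related work

For scalar $X$, Zhu and Bradic (2018) allow one of the two linear models to be dense. Law and Ritov (2019) remove the compatibility condition when both are sparse. Gu et al. (2026) and Gu (2026) use adversarial moment constraints over general function classes to remove first-order nuisance errors for scalar targets. Our scalar result, Theorem 1, is close in spirit to these papers and mainly prepares for the group case. Xie and Huang (2026) give recent bounds for testing a single linear functional.

Our construction borrows sample splitting (Wasserman and Roeder, 2009), double selection (Belloni, Chernozhukov and Hansen, 2014), and weights chosen under bias constraints (Javanmard and Montanari, 2014; Hirshberg and Wager, 2021). The quadratic form descends from Goeman, van de Geer and van Houwelingen (2006) and Zhong and Chen (2011). The selection criterion is a sparse eigenvalue statistic, as in Berthet and Rigollet (2013).

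### 1.3 Organisation of the paper

Section 2 treats a single variable and introduces the selection step. Section 3 contains the main result and the associated confidence regions. Section 4 studies power and optimality, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Single variables

### 2.1 Set-up and selection

This subsection applies to every $q$. We split the observations into a pilot sample $(\mathbf Y^0,\mathbf X^0,\mathbf Z^0)$ of $m$ rows and a main sample $(\mathbf Y,\mathbf X,\mathbf Z)$ of $n$ rows. We call $(\mathbf Z^0,\mathbf Z)$ the design. The null hypothesis is
$$H_0:\quad(\mathbf X^0,\mathbf X)\perp\!\!\!\perp(\mathbf Y^0,\mathbf Y)\mid(\mathbf Z^0,\mathbf Z).$$

The procedure uses an upper bound $s\ge1$ on the sparsity and a slowly growing number $\gamma$. Throughout, $p\ge3$ and
$$m\le n,\qquad q+\ell=o(m),\qquad\gamma\to\infty,\qquad\gamma\le\log n,\qquad\gamma^6\ell\le n.\tag{4}$$
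The law of the data may vary with $n$, but the constants $M,\delta>0$ below are fixed. If $q=o(n)$ and (2) holds, the choices
$$\gamma=\min(\kappa^{-1/2},\log n),\qquad m=\lceil n\max(1/\gamma,\,q/n)^{1/2}\rceil\tag{5}$$
satisfy (4) for large $n$. They also give $\gamma^2\kappa\le1$, $n/m=o(\gamma)$ and $m=o(n)$, so the pilot uses a vanishing fraction of the data.

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $P_S$ be the orthogonal projection onto the span of the columns of $\mathbf Z$ indexed by $S$, and let $\Pi_S=I-P_S$. For a matrix $U$ with $n$ rows and a symmetric $n\times n$ matrix $A$, define
$$|U|_k:=\max_{|S|\le k}\|P_SU\|,\qquad[A]_k:=\max_{|S|\le k}\|P_SAP_S\|,$$
and the centred residual Gram matrix
$$K_S(U):=\Pi_SUU^T\Pi_S-\frac{\|\Pi_SU\|_F^2}{\operatorname{tr}\Pi_S}\,\Pi_S .$$
For pilot quantities the same notation refers to $\mathbf Z^0$.

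We select the covariates that leave the least visible sparse structure:
$$\hat S_X\in\arg\min_{|S|\le s}[K_S(\mathbf X^0)]_{3s},\qquad\hat S_Y\in\arg\min_{|S|\le s}[K_S(\mathbf Y^0)]_{3s}.$$
Put $\hat S=\hat S_X\cup\hat S_Y$ and, in the main sample, $\Pi=\Pi_{\hat S}$. For this selection to be useful, the pilot rows must represent the others.

- **(Z)** There is $\Lambda=o_P(\gamma)$ such that $\|\mathbf Zb\|^2\le\Lambda\|\mathbf Z^0b\|^2$ for all $b$ with at most $2s$ nonzero entries.

This condition permits arbitrarily strong correlation between columns; see Proposition 1.

### 2.2 Linear models

By convex duality, a normalised square-root Lasso residual maximises $e^T\mathbf Y$ over the unit ball, subject to a bound on $\|\mathbf Z^Te\|_\infty$. We constrain whole sparse subspaces instead. Let
$$\mathcal E:=\{e\in\mathbb R^n:\ e=\Pi e,\ \ \|e\|=1,\ \ |e|_{3s}^2\le\gamma\ell/n,\ \ \|e\|_\infty\le1/\gamma\},$$
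and let $e(\mathbf Y)$ maximise $e^T\mathbf Y$ over $\mathcal E$. Ties are broken by a fixed measurable rule. If a constraint set here or below is empty, we set the statistic to zero and do not reject. This event has probability tending to zero.

The conditions for the $Y$-model are as follows.

- **(Y1)** In both samples $Y_i=Z_i^T\beta+\sigma\varepsilon_i$, where $\sigma>0$ and $\beta$ has at most $s$ nonzero entries. Given the design, the $m+n$ errors are independent with mean $0$, variance $1$ and absolute moments of order $2+\delta$ at most $M$.
- **(Y2)** In each sample, $|\boldsymbol\varepsilon|_{5s}^2=O_P(\ell)$.

**Theorem 1.** *Let $q=1$ and $\gamma^2\kappa=O(1)$, and assume (Z). Suppose (Y1) and (Y2) hold, either as stated or with $X$ in place of $Y$. Then under $H_0$,*
$$\sqrt n\,e(\mathbf X)^Te(\mathbf Y)\xrightarrow{d}\mathcal N(0,1).$$

The sparsity and moment conditions are those of Theorem 5 of Shah and Bühlmann (2023). Their condition on the residuals of the misspecified regression is no longer needed, and (Z) and (Y2) replace their Lasso error bounds.

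## 3 Groups of variables

### 3.1 Linear models

For general $q$ we use a quadratic form $n\,e^TAe$, where $e=e(\mathbf Y)$ and $A$ is built from $\mathbf X$ with $\|A\|_F=1$.

Suppose the $Y$-model holds with $\sigma=1$. Then $\Pi\mathbf Y=\Pi\boldsymbol\varepsilon+d$, where $d$ lies in the span of $3s$ columns and $\|d\|^2$ is roughly $\ell$. We must therefore control $d^TAd$ and $d^TA\boldsymbol\varepsilon$.

Making the residuals of $\mathbf X$ as nearly orthogonal to sparse directions as pure noise would be gives a bias bound of order $\ell(q+\ell)/(n\sqrt q)$. For large $q$ this is too big. We ask instead that every sparse direction receive nearly the *average* weight. This two-sided constraint replaces $q+\ell$ by $\lambda$.

Write
$$\iota(A):=\max_i\Big(\sum_jA_{ij}^2\Big)^{1/2}+\Big(\sum_iA_{ii}^2\Big)^{1/2}.$$
Let $\mathcal A$ be the set of symmetric matrices $A=\Pi A\Pi$ satisfying
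$$\|A\|_F=1,\qquad\operatorname{tr}A=0,\qquad\max\big([A]_{3s},\,|A|_{3s}^2\big)\le\frac{\gamma\kappa}{\ell},\qquad\iota(A)\le\frac1\gamma.\tag{6}$$
Put $K=K_{\hat S}(\mathbf X)$, and let $\hat A$ maximise $\operatorname{tr}(AK)$ over $\mathcal A$.

For symmetric $A$, let $F_A$ be the distribution function of $G^TAG-\operatorname{tr}A$, where $G$ is a standard Gaussian vector. Our statistic and $p$-value are
$$T:=n\,e(\mathbf Y)^T\hat A\,e(\mathbf Y),\qquad\mathsf p(\mathbf Y,\mathbf X):=1-F_{\hat A}(T).$$

The conditions for the $X$-model are multivariate versions of (Y1) and (Y2).

- **(X1)** In both samples $\mathbf X=\mathbf ZB+\Xi$ with $\Xi=W\Sigma^{1/2}$. The matrix $B$ has at most $s$ nonzero rows, and $0<q\|\Sigma\|^2\le M\|\Sigma\|_F^2$. Given the design, the $(m+n)q$ entries of $W$ are independent with mean $0$, variance $1$ and fourth moments at most $M$.
- **(X2)** Let $V$ be the orthogonal projection onto the row space of $B$. In each sample,
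$$[\Xi\Xi^T-\operatorname{tr}(\Sigma)I]_{5s}=O_P(\|\Sigma\|\lambda),\qquad|\Xi V|_{5s}^2=O_P(\|\Sigma\|\ell).$$

The covariance $\Sigma$ is unknown. The condition on it holds, for example, if its condition number is bounded.

**Theorem 2.** *Assume (Z). Suppose that either (Y1) with $\delta=2$ and (Y2) hold, or (X1) and (X2) hold. Then under $H_0$ we have $T=O_P(1+\gamma^2\kappa)$. If moreover $\gamma^2\kappa=O(1)$, then*
$$\mathsf p(\mathbf Y,\mathbf X)\xrightarrow{d}\mathrm{Uniform}[0,1].$$

Under the $Y$-model, the conditional law of $\mathbf X$ given the design is unrestricted, and its rows may be dependent. The same is true of $\mathbf Y$ under the $X$-model. The remaining assumptions follow from simple conditions.

**Proposition 1.**

*(i) For any design, (Y2) and (X2) follow from (Y1) and (X1) respectively if the standardised errors have conditional sub-Gaussian norms at most $M$.*

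*(ii) Suppose the rows of the design are i.i.d. and centred, with $\|Z_i^Tb\|_{\psi_2}\le M\|Z_i^Tb\|_{L^2}$ for all $b$. Then (Z) holds if $n/m=o(\gamma)$. If the errors are independent of the design, then (Y2) and (X2) follow from (Y1) and (X1) alone.*

Part (ii) covers Gaussian designs with any covariance matrix, including singular ones. For such designs, with errors independent of the design and the choices (5), the test has asymptotically exact level whenever $q=o(n)$, condition (2) holds, and one of (X1) and (Y1) with $\delta=2$ is true.

### 3.2 Confidence regions via inverting tests

Suppose that the full data follow the partially linear model $\mathbf Y=\mathbf X\theta+f(\mathbf Z,\boldsymbol\varepsilon)$, with $\theta\in\mathbb R^q$ and $\boldsymbol\varepsilon\perp\!\!\!\perp\mathbf X\mid\mathbf Z$. Then $H_0$ holds for the response $\mathbf Y-\mathbf X\theta$. We may therefore invert the test, as Shah and Bühlmann do for $q=1$. The subtraction is made in both samples.

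**Corollary 1.** *Suppose $\gamma^2\kappa=O(1)$ and the conditions of Theorem 2 hold for the response $\mathbf Y-\mathbf X\theta$. Then $\{t\in\mathbb R^q:\mathsf p(\mathbf Y-\mathbf Xt,\mathbf X)>\alpha\}$ contains $\theta$ with probability tending to $1-\alpha$.*

## 4 Power

### 4.1 Partially linear models

Consider alternatives under which, in both samples,
$$X_i=B^TZ_i+W_i,\qquad Y_i=f_i+\sigma\zeta_i.\tag{7}$$
Here $B$ has at most $s$ nonzero rows and $f_i$ is a function of the design. The pairs $(W_i,\zeta_i)$ are i.i.d., centred Gaussian and independent of the design, with
$$\operatorname{Cov}(W_i)=I_q,\qquad\operatorname{Var}(\zeta_i)=1,\qquad\|\operatorname{Cov}(W_i,\zeta_i)\|=r.$$
Thus $r$ is the multiple correlation of $Y$ with $X$ given $Z$. We call $f$ *sparse* if $f_i=Z_i^T\beta$ for a vector $\beta$ with at most $s$ nonzero entries.

**Theorem 3.** *Assume (Z) and (7), and fix $\alpha\in(0,1)$.*

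*(i) If $f$ is sparse, $\gamma^2\kappa=O(1)$ and $nr^2=O(\sqrt q)$, then*
$$\mathbb P(\mathsf p\le\alpha)=\mathbb P\{\chi_q^2(nr^2)>\chi^2_{q,\alpha}\}+o(1),$$
*where $\chi_q^2(\cdot)$ is noncentral chi-squared and $\chi^2_{q,\alpha}$ is the upper $\alpha$ quantile of $\chi_q^2$.*

*(ii) Suppose that $f$ is sparse, or that $\|\mathbf f\|^2\le M\sigma^2n$. If $nr^2/\{\sqrt q(1+\gamma^2\kappa)\}\to\infty$, then $\mathbb P(T\ge c\,nr^2/\sqrt q)\to1$ for a constant $c>0$. In particular, $\mathsf p\to0$ in probability.*

The power in (i) is the local power of the classical $F$-test with known supports. Overstating the sparsity therefore costs nothing asymptotically, as long as (2) holds. Part (ii) shows that the detection rate is unchanged when the $Y$-model is misspecified.

### 4.2 Optimality

Fix $M\ge4$, and consider laws of $2n$ observations whose design has i.i.d. centred Gaussian rows with arbitrary covariance.

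- Let $\mathcal P_0$ consist of those satisfying $H_0$ and either (X1) or (Y1) with $\delta=2$, with the errors of that model independent of the design.
- Let $\mathcal P_1(r)$ consist of those of the form (7) with $f$ sparse and correlation at least $r$.

Recall $r_*$ from (3).

**Theorem 4.** *Suppose $q+\ell=o(n)$.*

*(i) If $r/r_*\to\infty$, there are tests whose type I and type II errors tend to zero uniformly over $\mathcal P_0$ and $\mathcal P_1(r)$.*

*(ii) Suppose $p\to\infty$ and $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. There is $c=c(\epsilon)>0$ such that, if $r^2\le c\sqrt q\,\kappa/n$ or $r=o(r_*)$, every sequence of tests $\psi$ satisfies*
$$\inf_{\mathcal P_1(r)}\mathbb E\psi\le\sup_{\mathcal P_0}\mathbb E\psi+o(1).$$
*This remains true if $\mathcal P_0$ is restricted to jointly Gaussian laws with identity design covariance under which both models hold.*

Suppose $\kappa$ is bounded away from zero, and take $r^2=c\min(\kappa,1)\sqrt q/n$. The oracle power then stays bounded away from $\alpha$, but by (ii) no valid test has worst-case power above $\alpha+o(1)$. Hence (2) is necessary for combining validity with oracle power.

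## 5 Discussion

The square-root sparsity condition for DEF inference is specific to groups of bounded size. For larger groups the limit on $s\log p$ rises as $n^{1/2}q^{1/4}$ until $q=n^{2/3}$, and then stays at $n^{2/3}$. Shah and Bühlmann (2023) asked what power can be achieved subject to the DEF property. In the setting of Theorem 4, the property costs nothing in rate, since the lower bound holds even when both models are known to be correct.

The results have three main limitations.

1. Our statistics differ from the regularised partial correlation and require searches over subsets. We do not claim that (2) is attainable in polynomial time.
2. Conditions (Z) and (Y2) hold for many designs that violate compatibility, but they are not formal consequences of the Lasso bounds they replace. Theorem 2 also uses fourth moments.
3. We prove validity when either model is wrong, but analyse power only when the $X$-model is correct.

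## Appendix: Proofs

The procedure is scale invariant, so we take $\sigma=1$ and $\|\Sigma\|=1$. Then $\operatorname{tr}\Sigma\le q$ and $\sqrt{q/M}\le\|\Sigma\|_F\le\sqrt q$. Moments of errors are computed conditionally on the design, and $C$ denotes a constant depending only on $M$ and $\delta$. By (4),
$$s\le\ell\le\lambda,\qquad\sqrt q\le\lambda\le2\sqrt{n\ell},\qquad\gamma^3\lambda\le2n.$$

Apart from the order of the moments, (Y1) and (Y2) are the one-column case of (X1) and (X2), in which $\lambda\le2\ell$. Put $N=\Xi\Xi^T-\operatorname{tr}(\Sigma)I$. We have
$$\|\Xi\|^2=O_P(n),\qquad\operatorname{tr}N=o_P(n\sqrt q),\tag{8}$$
and likewise in the pilot sample with $m$ in place of $n$.

For one column, (8) is the law of large numbers and needs only $2+\delta$ moments. In general, Latała (2005) shows that an $n\times q$ matrix with independent centred entries and bounded fourth moments has expected norm at most $C(\sqrt n+\sqrt q)$. This gives the first claim. The second holds because the $N_{ii}$ are independent and centred, with variances at most $Cq$.

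### A.1 Three lemmas

For $|S|\le2s$ put $D_S=\Pi_S\mathbf ZB$. Expanding the definition of $K_S$ gives
$$K_S(\mathbf X)=D_SD_S^T+E_S-\tau_S\Pi_S,\tag{9}$$
where
$$E_S=\Pi_SN\Pi_S+D_S\Xi^T\Pi_S+\Pi_S\Xi D_S^T,\qquad\tau_S=\frac{\operatorname{tr}(D_SD_S^T+E_S)}{\operatorname{tr}\Pi_S}.$$
We drop the subscript when $S=\hat S$, and write $d=\Pi\mathbf Z\beta$. Note that
$$K=\Pi\mathbf X\mathbf X^T\Pi-(\operatorname{tr}\Sigma+\tau)\Pi.\tag{10}$$

**Lemma 1.** *Assume (Z). Under (X1) and (X2),*
$$\|D\|^2+[K]_{3s}+|\tau|=o_P(\gamma\lambda),\qquad\tau=o_P\{\sqrt q(1+\gamma\kappa)\}.$$
*Under (Y1) and (Y2), $\|d\|^2=o_P(\gamma\ell)$.*

*Proof.* Let $S_X$ index the nonzero rows of $B$, and put $\omega=[N]_{5s}+|\Xi V|_{5s}^2=O_P(\lambda)$. The matrix $D_S$ has rank at most $s$ and satisfies $D_S=P_{S\cup S_X}D_SV$. In particular, $[D_SD_S^T]_{3s}=\|D_S\|^2$.

For $|S'|\le3s$ we have $\Pi_SP_{S'}=P_{S\cup S'}\Pi_SP_{S'}$. Hence
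$$[E_S]_{3s}\le[N]_{5s}+2\|D_S\|\,|\Xi V|_{5s}\le\tfrac14\|D_S\|^2+4\omega.$$
For the traces,
$$|\operatorname{tr}(\Pi_SN)|\le|\operatorname{tr}N|+2s[N]_{5s},\qquad\operatorname{tr}(D_SD_S^T)\le s\|D_S\|^2,\qquad|\operatorname{tr}(D_S\Xi^T)|\le s\|D_S\|\,|\Xi V|_{5s}.$$
Therefore
$$|\tau_S|\le\frac{|\operatorname{tr}N|+2s(\omega+\|D_S\|^2)}{n-2s}.\tag{11}$$
Since $s=o(n)$, equations (8) and (9) now give
$$\big|[K_S(\mathbf X)]_{3s}-\|D_S\|^2\big|\le\tfrac12\|D_S\|^2+O_P(\lambda),\tag{12}$$
where the last term does not depend on $S$.

The same inequality holds in the pilot sample. There $D^0_{S_X}=0$, so the minimum defining $\hat S_X$ is $O_P(\lambda)$. It follows that $\|D^0_{\hat S_X}\|^2=O_P(\lambda)$. For $x\in\mathbb R^q$, condition (Z) gives
$$\|Dx\|^2\le\min_{\operatorname{supp}b\subseteq\hat S_X}\|\mathbf Z(Bx-b)\|^2\le\Lambda\|D^0_{\hat S_X}x\|^2.$$
Thus $\|D\|^2=o_P(\gamma\lambda)$. The other bounds follow from (11), (12) and $s\lambda/n\le\kappa\sqrt q$. The claim about $d$ is the one-column case. ∎

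The next lemma shows that the constraints leave a correctly specified regression unchanged.

**Lemma 2.** *Assume (Z), and that the main-sample errors are independent of the pilot sample given the design.*

*(i) Under (Y1) and (Y2),*
$$\|\Pi\mathbf Y-\boldsymbol\varepsilon\|^2+|\Pi\mathbf Y|_{3s}^2=o_P(\gamma\ell),\qquad\|\Pi\mathbf Y\|_\infty=o_P(\sqrt n/\gamma),\qquad\|\Pi\mathbf Y\|^2/n\xrightarrow{p}1.$$
*Moreover, $e(\mathbf Y)=\Pi\mathbf Y/\|\Pi\mathbf Y\|$ with probability tending to one.*

*(ii) Under (X1) and (X2),*
$$\|K-\Xi\Xi^T\|_F+\|\Xi^T\Xi-n\Sigma\|_F=o_P(n\sqrt q),\qquad\|K\|_F=\{1+o_P(1)\}\,n\|\Sigma\|_F.$$
*Moreover, $\hat A=K/\|K\|_F$ with probability tending to one.*

*(iii) Whatever the law of the data, $\mathcal E$ and $\mathcal A$ are nonempty with probability tending to one.*

*Proof.* (i) We have $\Pi\mathbf Y-\boldsymbol\varepsilon=d-P_{\hat S}\boldsymbol\varepsilon$, whose squared norm is $o_P(\gamma\ell)$ by Lemma 1 and (Y2). The displayed bounds follow, using (Y2), (8), $\gamma\ell\le n/\gamma^2$ and $\|\boldsymbol\varepsilon\|_\infty=O_P(n^{1/(2+\delta)})$. So $\Pi\mathbf Y/\|\Pi\mathbf Y\|\in\mathcal E$ with probability tending to one. On that event it is the unique maximiser, by the Cauchy–Schwarz inequality.

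(ii) Let $\Delta=DD^T+E-N$. Since $\|N-\Pi N\Pi\|_F\le2\|P_{\hat S}N\|_F$,
$$\|\Delta\|_F\le\sqrt q\,\|D\|(\|D\|+2\|\Xi\|)+2\|P_{\hat S}\Xi\|_F\|\Xi\|+2q\sqrt{2s}.$$
Independence from the pilot sample gives $\mathbb E\|P_{\hat S}\Xi\|_F^2\le2sq$. Hence
$$\|\Delta\|_F=o_P(\sqrt{q\gamma\lambda n})=o_P(n\sqrt q/\gamma).$$
Also
$$\|\tau\Pi\|_F=\frac{|\operatorname{tr}(N+\Delta)|}{\sqrt{\operatorname{tr}\Pi}}\le\frac{2|\operatorname{tr}N|}{\sqrt n}+2\|\Delta\|_F,$$
and so
$$\|K-N\|_F=o_P(n\sqrt q/\gamma).\tag{13}$$
Next, $\|N-\Xi\Xi^T\|_F\le q\sqrt n$ and $\|\Xi^T\Xi-n\Sigma\|_F\le\|W^TW-nI\|_F=O_P(q\sqrt n)$. Both are $o_P(n\sqrt q)$. As $\|\Xi\Xi^T\|_F=\|\Xi^T\Xi\|_F$, the displayed claims follow.

It remains to check the inequalities in (6) for $K/\|K\|_F$. Recall that $\kappa/\ell=\lambda/(n\sqrt q)$.

First, Lemma 1 gives $[K]_{3s}/\|K\|_F=o_P(\gamma\kappa/\ell)$.

Second, put $t=\operatorname{tr}\Sigma+\tau\ge0$. By (10) and Lemma 1, both $t$ and $|\Pi\mathbf X|_{3s}^2\le[K]_{3s}+t$ are at most $q+o_P(\gamma\lambda)$. Since $\|\Pi\mathbf X\|^2=O_P(n)$ and $q\le\lambda\sqrt q$,
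$$|K|_{3s}^2\le\big(|\Pi\mathbf X|_{3s}\|\Pi\mathbf X\|+t\big)^2=O_P(n)\{q+o_P(\gamma\lambda)\}=o_P(n\gamma\lambda\sqrt q).$$
Thus $|K|_{3s}^2/\|K\|_F^2=o_P(\gamma\kappa/\ell)$.

Third, $\sum_iN_{ii}^2=O_P(nq)$. The largest squared row norm of $\Xi$ is therefore at most $q+\max_i|N_{ii}|=O_P(\sqrt{nq})$. By (8), the largest row norm of $N$ is $O_P(n^{3/4}q^{1/4})$. Using (13) and $\gamma\le\log n$,
$$\iota(K)\le\iota(N)+2\|K-N\|_F=o_P(n\sqrt q/\gamma).$$
So $K/\|K\|_F\in\mathcal A$ with probability tending to one, and it is then the unique maximiser.

(iii) Apply the preceding arguments to an auxiliary standard Gaussian vector and matrix, independent of the data, keeping the same $\hat S$. These satisfy (Y2) and (X2) by Proposition 1(i). Their regression coefficients are zero, so $d=0$ and $D=0$ however $\hat S$ was chosen. They therefore yield elements of $\mathcal E$ and $\mathcal A$ with probability tending to one. ∎

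The last lemma collects standard facts; compare Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 3.** *Let $A$ be symmetric with $\|A\|_F=1$. Let $w$ have independent entries with mean $0$, variance $1$ and fourth moments at most $M$. The following hold uniformly in $A$, the dimension and the law of $w$.*

*(i) $|F_A(x)-F_A(y)|\le C|x-y|^{1/2}$.*

*(ii) $\sup_x|\mathbb P(w^TAw-\operatorname{tr}A\le x)-F_A(x)|\to0$ as $\iota(A)\to0$.*

*(iii) For symmetric $A'$, the function $F_{A'}$ depends only on the nonzero eigenvalues of $A'$, and $\sup_x|F_A(x)-F_{A'}(x)|\to0$ as $\|A-A'\|_F\to0$.*

*Proof.* Carbery and Wright (2001) show that $\mathbb P\{|Q|\le t(\mathbb EQ^2)^{1/2}\}\le C\sqrt t$ for every nonzero quadratic polynomial $Q$ in Gaussian variables. Since $\operatorname{Var}(G^TAG)=2$, this gives (i).

For (ii), the diagonal part $\sum_iA_{ii}(w_i^2-1)$ has variance at most $C\iota(A)^2$, as does its Gaussian counterpart. In the off-diagonal part, replace the entries of $w$ by Gaussians one at a time. At step $i$ this part has the form $Q_i+2w_iL_i$, where $(Q_i,L_i)$ is independent of $w_i$ and $\mathbb E|L_i|^3\le C(\sum_jA_{ij}^2)^{3/2}$. By Taylor expansion, the expectation of a smooth function $\varphi$ changes in total by at most
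$$C\|\varphi'''\|_\infty\sum_i\Big(\sum_jA_{ij}^2\Big)^{3/2}\le C\|\varphi'''\|_\infty\,\iota(A).$$
Approximating indicators by smooth functions and using (i) proves (ii).

Part (iii) follows from rotation invariance, part (i) and $\operatorname{Var}\{G^T(A-A')G\}=2\|A-A'\|_F^2$. ∎

### A.2 Proof of Theorem 1

By symmetry, assume the $Y$-model. Condition on the design, the pilot sample and $\mathbf X$. This fixes $e=e(\mathbf X)$ and $d$, and under $H_0$ it does not change the law of $\boldsymbol\varepsilon$ given the design.

By Lemma 2, the statistic equals $\{1+o_P(1)\}(e^T\boldsymbol\varepsilon+e^Td)$. The vector $d$ lies in the span of $3s$ columns, so
$$(e^Td)^2\le|e|_{3s}^2\|d\|^2=o_P(\gamma^2\ell^2/n)=o_P(1).$$
Since $\sum_i|e_i|^{2+\delta}\le\gamma^{-\delta}\to0$, Lyapunov's theorem gives $e^T\boldsymbol\varepsilon\xrightarrow{d}\mathcal N(0,1)$. ∎

### A.3 Proof of Theorem 2

*The $Y$-model holds.* Condition as above, so that $\hat A$ and $d$ are fixed. Lemma 2 gives
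$$T=\{1+o_P(1)\}\big(\boldsymbol\varepsilon^T\hat A\boldsymbol\varepsilon+2d^T\hat A\boldsymbol\varepsilon+d^T\hat Ad\big).$$
By (6) and Lemma 1, both $|d^T\hat Ad|$ and $\|\hat Ad\|^2$ are at most $\|d\|^2\gamma\kappa/\ell=o_P(\gamma^2\kappa)$. The second quantity is the conditional variance of the centred variable $d^T\hat A\boldsymbol\varepsilon$. Also, $\boldsymbol\varepsilon^T\hat A\boldsymbol\varepsilon$ has conditional mean zero and variance at most $C$. Hence
$$T=\boldsymbol\varepsilon^T\hat A\boldsymbol\varepsilon+o_P(1+\gamma^2\kappa),$$
which proves the first claim.

If $\gamma^2\kappa=O(1)$, Lemma 3(i) gives $F_{\hat A}(T)=F_{\hat A}(\boldsymbol\varepsilon^T\hat A\boldsymbol\varepsilon)+o_P(1)$. This is asymptotically uniform by Lemma 3(ii), since $\iota(\hat A)\le1/\gamma$.

*The $X$-model holds.* Condition on the design, the pilot sample and $\mathbf Y$, so that $e=e(\mathbf Y)$ and $D$ are fixed. By (9),
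$$e^TKe=e^TNe+2(D^Te)^T\Xi^Te+\|D^Te\|^2-\tau.$$
Lemma 1 gives
$$\|D^Te\|^2\le\|D\|^2|e|_{3s}^2=o_P(\gamma^2\ell\lambda/n)=o_P(\gamma^2\kappa\sqrt q).\tag{14}$$
The cross term is centred, with conditional variance at most $4\|D^Te\|^2$. The term $e^TNe$ is centred, with conditional variance at most $Cq$. Using Lemma 2(ii) and the bound on $\tau$, we obtain
$$T=e^TNe/\|\Sigma\|_F+o_P(1+\gamma^2\kappa),$$
which proves the first claim.

Put $\bar\Sigma=\Sigma/\|\Sigma\|_F$. The leading term is a centred quadratic form in the entries of $W$, with matrix $\bar\Sigma\otimes ee^T$. This matrix has the same nonzero eigenvalues as $\bar\Sigma$, and $\iota(\bar\Sigma\otimes ee^T)\le2\|e\|_\infty\le2/\gamma$. So if $\gamma^2\kappa=O(1)$, Lemma 3 shows that $F_{\bar\Sigma}(T)$ is asymptotically uniform.

Finally, by Lemma 2(ii),
$$\Big\|\hat A-\frac{\Xi\Xi^T}{n\|\Sigma\|_F}\Big\|_F+\Big\|\frac{\Xi^T\Xi}{n\|\Sigma\|_F}-\bar\Sigma\Big\|_F=o_P(1).$$
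The matrices $\Xi\Xi^T$ and $\Xi^T\Xi$ have the same nonzero eigenvalues. Lemma 3(iii) therefore gives $\sup_x|F_{\hat A}(x)-F_{\bar\Sigma}(x)|=o_P(1)$. ∎

### A.4 Proof of Proposition 1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $w$ has independent centred entries with sub-Gaussian norms at most $M$, then with probability at least $1-2e^{-x}$,
$$|w^THw-\mathbb E\,w^THw|\le C(\sqrt x\,\|H\|_F+x\|H\|).$$
The unit sphere of a $k$-dimensional space has a $1/4$-net with at most $9^k$ points. Such nets determine the norm of a quadratic or bilinear form up to a factor $2$. There are at most $(p+1)^{5s}$ sets $S$ with $|S|\le5s$. Each union bound below therefore has at most $e^{C\ell}$ terms, and we take $x$ to be a large multiple of $\ell$.

(i) For a unit vector $g$, the variable $g^TNg$ is a centred quadratic form in $W$ with matrix $\Sigma\otimes gg^T$. This matrix has Frobenius norm at most $\sqrt q$ and operator norm $1$. Hence $[N]_{5s}=O_P(\lambda)$.

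For a unit vector $v$ in the range of $V$, the variable $g^T\Xi v$ has sub-Gaussian norm at most $C$. This range has dimension at most $s$, so $|\Xi V|_{5s}^2=O_P(\ell)$.

(ii) For each $S$, whiten the columns indexed by $S$ on the range of their covariance. This gives a matrix $G_S$ with the same column space and with i.i.d. isotropic sub-Gaussian rows. For a symmetric $H$ independent of the design,
$$\max_{|S|\le5s}\|G_S^THG_S-\operatorname{tr}(H)I\|=O_P(\sqrt\ell\,\|H\|_F+\ell\|H\|).$$
Taking $H=I$ shows that $\|G_S^TG_S/n-I\|=o_P(1)$ uniformly in $S$, and similarly in the pilot sample. So we may take $\Lambda=\{1+o_P(1)\}n/m$. It also follows that
$$[H]_{5s}=O_P\{(|\operatorname{tr}H|+\sqrt\ell\,\|H\|_F+\ell\|H\|)/n\}.$$

By (8), $\|N\|=O_P(n)$ and $\|N\|_F\le\sqrt q\,\|\Xi\|^2+q\sqrt n=O_P(n\sqrt q)$. Thus $[N]_{5s}=O_P(\lambda)$. The matrix $H=\Xi V\Xi^T$ has rank at most $s$ and norm $O_P(n)$, so $|\Xi V|_{5s}^2=[H]_{5s}=O_P(\ell)$.

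The pilot sample is handled in the same way, and (Y2) is the one-column case. ∎

### A.5 Proof of Theorem 3

Write $\operatorname{Cov}(W_i,\zeta_i)=ru$ with $\|u\|=1$. Then $W=r\boldsymbol\zeta u^T+W'$, where $W'$ is independent of $\boldsymbol\zeta$ and has i.i.d. $\mathcal N(0,I-r^2uu^T)$ rows. Let $e=e(\mathbf Y)$.

Lemmas 1 and 2(ii) and the bound (14) do not use $H_0$, and they apply here by Proposition 1(i). With (10), they give
$$T=\{1+o_P(1)\}\frac{\|\nu+G'\|^2-q-\tau}{\sqrt q},\qquad\nu=D^Te+r(\boldsymbol\zeta^Te)u.\tag{15}$$
Here $G'=W'^Te\sim\mathcal N(0,I-r^2uu^T)$ is independent of $\nu$. If $f$ is sparse, Lemma 2(i) gives $\boldsymbol\zeta^Te=\{1+o_P(1)\}\sqrt n$.

(i) In this case $\|\nu-\sqrt n\,ru\|=o_P(q^{1/4})$, $\tau=o_P(\sqrt q)$ and $r\to0$. Write $G'=G-(1-\sqrt{1-r^2})uu^TG$, with $G$ standard Gaussian and independent of $\nu$. Expanding the square in (15) gives
$$T=T^*+o_P(1),\qquad T^*=\frac{\|\sqrt n\,ru+G\|^2-q}{\sqrt q}.$$
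As in Section A.3, $F_{\hat A}$ is uniformly within $o_P(1)$ of the distribution function $F$ of $(\chi_q^2-q)/\sqrt q$. Hence $\mathsf p=1-F(T^*)+o_P(1)$.

Every subsequence has a further subsequence along which $nr^2/\sqrt q$ converges and $q$ is either constant or tends to infinity. Along it, $F(T^*)$ has a continuous limiting law. This proves (i).

(ii) We first show that $\boldsymbol\zeta^Te\ge c_0\sqrt n$ with probability tending to one, for a constant $c_0>0$. Only the case $\|\mathbf f\|^2\le Mn$ remains.

Put $h(y)=\max_{v\in\mathcal E}v^Ty$. Then $0\le h(\mathbf f)\le\sqrt{Mn}$ and
$$\boldsymbol\zeta^Te=h(\mathbf f+\boldsymbol\zeta)-e^T\mathbf f\ge h(\mathbf f+\boldsymbol\zeta)-h(\mathbf f).$$
Let $e_0$ attain $h(\mathbf f)$, let $z=\Pi\boldsymbol\zeta/\sqrt n$, and fix $t>0$. Since $\boldsymbol\zeta$ is independent of $(e_0,\mathbf f,\Pi)$, we have $\|e_0+tz\|\xrightarrow{p}\sqrt{1+t^2}>1$. As in Lemma 2(iii), $|z|_{3s}^2=o_P(\gamma\ell/n)$ and $\|z\|_\infty=o_P(1/\gamma)$.

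It follows that $(e_0+tz)/\|e_0+tz\|\in\mathcal E$ with probability tending to one. Using this vector to bound $h(\mathbf f+\boldsymbol\zeta)$ from below,
$$\boldsymbol\zeta^Te\ge\frac{h(\mathbf f)+t\sqrt n}{\sqrt{1+t^2}}-h(\mathbf f)-o_P(\sqrt n)\ge\sqrt n\Big\{\frac t{\sqrt{1+t^2}}-\frac{\sqrt M\,t^2}2-o_P(1)\Big\}.$$
A sufficiently small $t$ gives the claim.

By (14), we now have $\|\nu\|^2\ge c_0^2nr^2/2$ with probability tending to one. Moreover,
$$\|\nu+G'\|^2-q=\|\nu\|^2+O_P(\|\nu\|+\sqrt q),\qquad\tau=o_P(nr^2).$$
The bound on $T$ follows from (15). Chebyshev's inequality gives $\mathsf p\le2/T^2$ whenever $T>0$. ∎

### A.6 Proof of Theorem 4

(i) Take $m=n$. Let $\gamma\to\infty$ slowly enough that (4) holds and $\gamma^4\le r^2/r_*^2$. Reject when $T>\gamma^3(1+\kappa)$. By Proposition 1 and Theorems 2 and 3(ii), both error probabilities tend to zero along every sequence of laws from the two classes. They therefore tend to zero uniformly.

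(ii) By passing to subsequences, it suffices to treat the two cases $r^2\le c\sqrt q\,\kappa/n$ and $r^2=o(\sqrt q/n)$. We begin with the first. As in Ren et al. (2015) and Cai and Guo (2017), we hide a sparse confounder. The new term in (3) comes from also randomising its direction within the group.

*Step 1: two mixtures.* Choose $t\le\sqrt c\le1$ so that $a=t\lambda/n$ and $b=t\ell/n$ satisfy $ab=r^2$. Both $a$ and $b$ tend to zero.

Let $\mathbf Z$ be a $2n\times p$ standard Gaussian matrix. Draw $S$ uniformly among the sets of size $s$, and draw $u$ uniformly from the unit sphere of $\mathbb R^q$. Put $g_S=s^{-1/2}\sum_{j\in S}\mathbf Z_{\cdot j}$ and
$$\mathbf Y=\sqrt b\,g_S+\sqrt{1-b}\,\boldsymbol\varepsilon,\qquad\mathbf X=\sqrt a\,g_Su^T+W(I-auu^T)^{1/2},$$
where $\boldsymbol\varepsilon$ and $W$ are independent and standard Gaussian. For each $(S,u)$ this law lies in $\mathcal P_0$, with both models correct. Call the mixture $\bar P_0$.

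Let $\bar P_1$ give $U=(\mathbf X,\mathbf Y)$ the same marginal law, but make it independent of $\mathbf Z$. Given $u$, each row then has $\operatorname{Cov}(X_i)=I$, $\operatorname{Var}(Y_i)=1$ and $\operatorname{Cov}(X_i,Y_i)=ru$. So $\bar P_1$ is a mixture over $\mathcal P_1(r)$. It suffices to show that the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero.

*Step 2: the information in $U$ about the confounder.* Let $L(g,U)$ be the density of $(g_S,U)$ under $\bar P_0$, relative to the standard Gaussian law $Q$. Given $u$, a row of $(g_S,\mathbf Y,\mathbf X)$ has covariance $I+\Gamma_u$, where
$$\Gamma_u=\begin{pmatrix}0&\sqrt b&\sqrt a\,u^T\\ \sqrt b&0&\sqrt{ab}\,u^T\\ \sqrt a\,u&\sqrt{ab}\,u&0\end{pmatrix}.$$
With $u'$ an independent copy of $u$, Gaussian integration over the $2n$ rows gives
$$\mathbb E_QL^2=\mathbb E\det(I-\Gamma_u\Gamma_{u'})^{-n}.$$

The product $\Gamma_u\Gamma_{u'}$ has rank at most $3$, norm at most $4(a+b)$, and trace $2b+2a(1+b)u^Tu'$. Also, $\mathbb E\exp(xu^Tu')\le\exp\{\min(x,x^2/(2q))\}$ for $x\ge0$. Expanding the log-determinant therefore gives
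$$\log\mathbb E_QL^2\le2nb+Cn(a+b)^2+\min(4na,\,8n^2a^2/q)\le Ct\ell.$$
For the last inequality we used $\lambda^2\le4n\ell$, together with $\lambda\le2\ell$ if $q\le\ell$ and $\lambda^2\le4q\ell$ otherwise. Choose $c$ small enough that $\mathbb E_QL^2\le e^{\epsilon\ell/4}$.

Let $\mathbb E_g$ denote expectation over a standard Gaussian $g$. Define
$$R_U(g)=\frac{L(g,U)}{\mathbb E_gL(g,U)},\qquad J(U)=\mathbb E_gR_U(g)^2\ge1.$$
The common marginal law of $U$ has density $\mathbb E_gL(g,U)$ with respect to $Q$. Under that law,
$$\mathbb E\sqrt{J(U)}=\mathbb E_Q\sqrt{\mathbb E_gL(g,U)^2}\le e^{\epsilon\ell/8}.$$
By Markov's inequality, $J(U)\le e^{\epsilon\ell/2}$ with probability at least $1-e^{-\epsilon\ell/8}$.

*Step 3: averaging over the support.* The likelihood ratio is $d\bar P_0/d\bar P_1=\mathbb E_SR_U(g_S)$. For two supports $S$ and $S'$, the standard Gaussian vectors $g_S$ and $g_{S'}$ have cross-covariance $\varrho I$, where $\varrho=|S\cap S'|/s$.

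Gaussian hypercontractivity (Nelson, 1973) states that for such vectors $\mathbb E\{R(g_S)R(g_{S'})\}\le\|R\|_{L^{1+\varrho}}^2$. Since $\mathbb E_gR_U=1$, Jensen's inequality gives $\mathbb E_gR_U^{1+\varrho}\le J(U)^\varrho$. Consequently, whenever $J(U)\le e^{\epsilon\ell/2}$,
$$\mathbb E_{\mathbf Z}\{\mathbb E_SR_U(g_S)\}^2\le\mathbb E_{S,S'}J(U)^{2\varrho}\le\mathbb E_{S,S'}\,p^{\epsilon|S\cap S'|}\le(1+sp^{\epsilon-1})^s\le\exp(p^{-\epsilon}).$$
The third inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The total variation distance is therefore at most
$$e^{-\epsilon\ell/8}+\{\exp(p^{-\epsilon})-1\}^{1/2},$$
which tends to zero.

*Step 4: the case $r^2=o(\sqrt q/n)$.* Use the same alternative mixture, with $\operatorname{Cov}(X_i,Y_i)=ru$ and $U$ independent of $\mathbf Z$. Take as null the law under which all entries are independent and standard Gaussian. The calculation in Step 2, with the coordinate $g$ deleted, bounds the second moment of the likelihood ratio by $\exp(Cnr^4+2n^2r^4/q)$. This tends to one, so the total variation distance again tends to zero. ∎
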